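# When Can Metadata Fix the Gauge? Noisy Calibration Dominates a Ferromagnet on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A missing calibration record is visible, but a wrong one is not. Information-percolation bounds show that noise is at least as harmful as a suitable rate of deletion. We prove a converse on every graph. For sign gauges and arbitrary independent noise channels, the information about each relative sign lies between two percolation connection probabilities whose edge parameters differ by a factor of at most four. No expansion, symmetry, or degree assumption is needed. The lower bound follows from an exact simulation theorem: the records can be decoded so that the error pattern has precisely the law of a ferromagnet without disorder. The simulation also applies to parity checks, finite abelian gauges, and phases. It determines, up to a factor of four in signal strength, which calibration designs create extensive aligned mass. It shows that an infinite graph orders on the Nishimori line at some positive noise level if and only if $p_c<1$. It also shows that every family of stabilizer codes with an erasure threshold has a depolarizing threshold. The results are information-theoretic.

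## 1 Introduction

Pooling data from many sources requires a common orientation, which often has to be inferred from noisy comparisons between pairs of sources. Xiang and Zhou [1] showed how much depends on this step. In their multi-source model, learning is sparse PCA without alignment and sparse mean recovery with it. They guarantee alignment for sign gauges on an Erdős–Rényi graph of at least logarithmic degree, and they leave richer groups open. This paper asks which calibration designs can fix the gauge.

Consider a sensor network in which each device is compared with a few neighbours. Source $\ell$ has an unknown sign $\sigma_\ell$, and each comparison is flipped with probability $(1-\alpha)/2$. Some devices will always be misaligned, so the goal is to correlate distant sources. If each record were either perfect or missing, this would be a question about percolation. Abbe and Boix-Adserà [2] and Polyanskiy and Wu [3] proved that noisy records are no more informative than percolation with parameter $\alpha^2$. Comparable lower bounds have required special geometry, such as trees, grids, or random graphs.

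We show that geometry plays no further role, up to a constant. On every graph and for every pair of sources, the records $Y$ satisfy

$$
\mathbb P_{\alpha^2/4}(\ell\leftrightarrow m)\ \le\ \mathbb E\big[\mathbb E[\sigma_\ell\sigma_m\mid Y]^2\big]\ \le\ \mathbb P_{\alpha^2}(\ell\leftrightarrow m).
$$

The left inequality is new. The posterior is a frustrated spin glass, so the usual ferromagnetic comparison inequalities do not apply to it. We get around this by discarding data in a particular way. We draw a ferromagnetic Ising configuration and overwrite the records on its domain walls with noise. A posterior sample from the modified data then differs from the truth by another ferromagnetic Ising configuration.

The paper makes three contributions.

1. We prove that noisy records simulate a ferromagnet exactly. This holds for all binary-input channels, for finite abelian gauges with uniform outliers, and for phases with Gaussian noise.
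2. We prove a converse to the information-percolation bound, within a factor of four, for every graph and every system of parities. It characterizes extensive aligned mass to the same precision.
3. We bound the probability of decoding any quotient of a group code incorrectly by a failure probability under erasures. For stabilizer codes this needs no assumption on distance, locality, or degeneracy.

Square-root likelihoods and the random-cluster representation are classical. The new step is to generate the squared-partition-function tilt of the data from the actual records, without knowing the gauges.

## 2 Model, metadata, and alignment

### 2.1 Gauges and records

Let $K$ be a compact metrizable abelian group, written multiplicatively, with Haar probability measure $d\sigma$. An element $\sigma\in K$ is a full gauge configuration. There is a finite set $E$ of records. Record $e$ has a continuous homomorphism $\sigma\mapsto\sigma_e$ from $K$ into a compact abelian group $A_e$, and a channel with jointly measurable densities $W_e(y\mid a)$. Given $\sigma$, the observations

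$$
Y_e\sim W_e(\,\cdot\mid\sigma_e),\qquad e\in E,
$$

are independent. The design and the channels are known.

In a *sign model*, $K=\{\pm1\}^L$ and each $\sigma_e$ is a product of some coordinates. A relative record has $\sigma_e=\sigma_\ell\sigma_m$, and an absolute record has $\sigma_e=\sigma_\ell$. Longer parities and repeated records are allowed.

### 2.2 Which channels are allowed?

**Definition 1 (Midpoint channel).** A channel $W$ on an abelian group $A$ is a *midpoint channel* if the following hold.

1. The Bhattacharyya coefficient $Z(t)=\int\sqrt{W(y\mid a)W(y\mid at)}\,dy$ does not depend on $a$ and is continuous in $t$.
2. Whenever $Z(t)>0$, there is a Markov kernel $R_t$, measurable in $t$ and independent of $a$, that maps $W(\cdot\mid a)$ to the law with density $\sqrt{W(\cdot\mid a)W(\cdot\mid at)}/Z(t)$.

**Lemma 2 (Standard channels).** The following are midpoint channels.

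1. Every channel with input $\{\pm1\}$, symmetric or not. We write $Z=Z(-1)$.
2. The *outlier channel* on an abelian group of order $r\ge2$. It returns its input with probability $\alpha>0$ and a uniform element otherwise. With $w_0=(1-\alpha)/r$ and $w_1=w_0+\alpha$,
$$
Z(t)=Z:=(r-2)w_0+2\sqrt{w_0w_1}\qquad(t\ne1).
$$
3. The *phase channel* $Y=\sqrt\kappa\,a+G$, where $|a|=1$ and $G$ is a standard complex Gaussian. Here $Z(t)=\exp(-\frac\kappa2(1-\operatorname{Re}t))$.

The sign records of [1] are the outlier channel with $r=2$, for which $Z=\sqrt{1-\alpha^2}$. We call them *flip records of reliability $\alpha$*.

### 2.3 Three measures of alignment

Let $\chi$ be a character of $K$, for example $\chi(\sigma)=\sigma_\ell\sigma_m$. Under the Haar prior, the *posterior alignment* is

$$
Q(\chi)=\mathbb E\,\big|\mathbb E[\chi(\sigma)\mid Y]\big|^2 .
$$

For flip records it equals the disorder-averaged correlation of the $\pm J$ spin glass on the Nishimori line [4].

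The *ferromagnet* of the design is the probability measure

$$
\mu(d\tau)=\frac1{\mathcal Z}\prod_{e\in E}Z_e(\tau_e)\,d\tau .
$$

The normalizer $\mathcal Z$ is positive because each $Z_e$ is continuous and $Z_e(1)=1$. We write $\langle\cdot\rangle_\mu$ for expectation under $\mu$. On a graph, the channels of Lemma 2 give the Ising model with $e^{-2\beta_e}=Z_e$, the Potts model, and the XY model with $\beta=\kappa/2$, respectively.

In *percolation* with parameters $p=(p_e)$, each record belongs to a random set $\omega\subseteq E$ independently with probability $p_e$. Put

$$
K_\omega=\{\tau\in K:\tau_e=1\text{ for all }e\in\omega\},
\qquad
\Theta_p(\chi)=\mathbb P_p(\chi\equiv1\text{ on }K_\omega).
$$

Thus $\Theta_p(\chi)$ is the probability that noiseless records on $\omega$ determine $\chi(\sigma)$. On a graph, $\Theta_p(\sigma_\ell\sigma_m)=\mathbb P_p(\ell\leftrightarrow m)$.

## 3 Main results

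We compare the records with the ferromagnet first, and then the ferromagnet with percolation. All proofs are in Appendix B.

### 3.1 Noisy records simulate a ferromagnet

The decoder has three steps. It draws $\tau\sim\mu$ independently of the data. It passes each $Y_e$ through $R_{e,\tau_e}$ to obtain $\widetilde Y_e$. It then samples $\widehat\sigma$ with density proportional to $\prod_e W_e(\widetilde Y_e\mid\widehat\sigma_e)^{1/2}$. Pseudocode is in Appendix A.

**Theorem 3 (Ferromagnetic decoding).** Suppose that every $W_e$ is a midpoint channel. For every fixed $\sigma\in K$, the error of the decoder has law

$$
\widehat\sigma\sigma^{-1}\sim\mu .
$$

Moreover, for every character $\chi$ of $K$,

$$
Q(\chi)\ \ge\ \langle\chi\rangle_\mu .
$$

The first statement compares whole experiments. Anything that can be done with a copy of $\sigma$ corrupted by ferromagnetic noise can be done with the records. The second turns every lower bound on the correlations of $\mu$ into a recovery guarantee.

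### 3.2 Information percolation is tight up to a factor of four

For a binary-input channel with coefficient $Z_e$, define

$$
p_e^-=\frac{1-Z_e}{1+Z_e},\qquad p_e^+=1-Z_e^2 .
$$

Then $p_e^+=(1+Z_e)^2p_e^-\le4p_e^-$.

**Theorem 4 (Two-sided information percolation).** In every sign model, with arbitrary channels, every parity $\chi$ satisfies

$$
\Theta_{p^-}(\chi)\ \le\ \langle\chi\rangle_\mu\ \le\ Q(\chi)\ \le\ \Theta_{p^+}(\chi).
$$

The last inequality is a form of the bound of [2, 3], and we include its short proof. For flip records, $p^+=\alpha^2$ and $p^-\ge\alpha^2/4$.

There is no additive error and no dependence on $L$. The theorem therefore applies when connection is very unlikely and when it is nearly certain.

Four independent copies of a record have coefficient $Z^4$, and $(1-Z^4)/(1+Z^4)\ge1-Z^2$. So repeating every record four times always attains the upper bound for the original design.

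### 3.3 The coupling is optimal and the group structure is needed

**Proposition 5 (Limits of the comparison).** Consider flip records with $0<\alpha<1$.

1. For the two ends of a path, $Q=\Theta_{p^+}$.
2. For two sources joined by $j$ records, both $1-Q$ and $1-\langle\chi\rangle_\mu$ equal $Z^{j+o(j)}$. Hence Theorem 3 fails if $Z$ is replaced by any smaller number. Theorem 4 fails if $p^-$ is replaced by any number above $1-Z$.
3. Suppose that $N$ channel inputs are either all $+1$, or have exactly one $-1$ at a uniform position. Revealing each input with probability $p$ separates these hypotheses by total variation $p$. Flip records separate them by $O_\alpha(N^{-1/2})$.

By part 2, the universal factor four cannot be lowered below two. By part 3, noisy records do not dominate erasures under general priors, so an ordering of individual channels cannot give the lower bound.

### 3.4 Percolation decides whether aligned mass is extensive

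In the model of [1], each of $L$ sources contributes $s$ samples, and $n=Ls$. Let $g\in\{\pm1\}^n$ list the sign of each sample's source. Weights $q$ computed from the records have *aligned mass* $M_q=(q^\top g)^2/\|q\|^2$. The *alignment capacity* $\mathcal C$ is the largest posterior mean of $M_q$. By [1, Proposition 2],

$$
\mathcal C=s\,\lambda_{\max}(\Gamma),\qquad\Gamma=\mathbb E[\sigma\sigma^\top\mid Y].
$$

Let $X(p)=L^{-2}\sum_{\ell,m}\mathbb P_p(\ell\leftrightarrow m)$ be the probability that two uniform sources are connected.

**Corollary 6 (Alignment on every graph).** On any calibration multigraph with binary-input channels,

$$
X(p^-)\ \le\ \frac{\mathbb E\,\mathcal C}{n}\ \le\ \sqrt{X(p^+)} .
$$

Give each sample the decoded sign of its source as its weight. Then, for $0<b\le1$,

$$
\mathbb P(M_q\ge b^2n)\ \ge\ \tfrac12\,\mathbb P_{p^-}(\text{some cluster has at least }bL\text{ sources}).
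$$

For flip records, a giant cluster at $\alpha^2/4$ is thus sufficient for extensive aligned mass, and a giant cluster at $\alpha^2$ is necessary. In both cases "giant" means linear size with probability bounded away from zero.

These weights use only calibration records and independent randomness. Their aligned source count, in the sense of [1], is $M_q/s$. On the event above, [1, Theorem 4] therefore recovers a $k$-sparse direction of strength $\theta$ in $\mathbb R^d$ to constant accuracy once $\theta^2b^2n\gtrsim k\log(ed/k)$ and $b^2L\gtrsim1$.

### 3.5 Erasure thresholds imply error thresholds

Often only a coset of $\sigma$ matters, and the rest of $\sigma$ cannot be recovered. A union bound over wrong configurations may then be useless. Theorem 3 replaces it by a normalized sum.

**Theorem 7 (From erasures to errors).** Let $K$ be finite and let $K_0$ be a subgroup. Suppose that every record uses a binary-input or outlier channel, with $|A_e|\le r$. Erase record $e$ independently with probability

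$$
\eta_e=\frac{rZ_e}{1+(r-1)Z_e},
$$

and let $\omega$ be the set of unerased records. Then, for every $\sigma$,

$$
\mathbb P(\widehat\sigma\notin\sigma K_0)=\mu(K\setminus K_0)\ \le\ \mathbb P(K_\omega\not\subseteq K_0).
$$

For a qubit stabilizer code, let $F(\eta)$ be the probability that a random set of qubits of density $\eta$ supports a nontrivial logical operator. Let $P_{\rm dep}(p)$ be the failure probability of optimal syndrome decoding when each qubit independently suffers each nontrivial Pauli error with probability $p/3$.

**Corollary 8 (Stabilizer codes).** For every stabilizer code and $0\le p<3/4$,

$$
\tfrac12F\!\left(\frac{4p}3\right)\le P_{\rm dep}(p)\le F\!\left(\frac{4Z}{1+3Z}\right),
\qquad Z=\frac{2p}3+2\sqrt{\frac{p(1-p)}3}.
$$

In particular, a family of stabilizer codes has a positive depolarizing threshold if and only if it has a positive erasure threshold. An erasure threshold $\eta_*$ gives a depolarizing threshold of at least $\eta_*^2/30$.

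## 4 Examples

### 4.1 Infinite graphs

Let $G=(V,E)$ be infinite, connected, and locally finite, with bond percolation threshold $p_c$. Put independent uniform signs on its vertices and flip records of reliability $\alpha$ on its edges. Fix a vertex $o$. The model is *ordered* if

$$
\inf_{\Lambda\ni o\text{ finite}}\ \mathbb E\big[\mathbb E[\sigma_o\mid Y,\sigma_{V\setminus\Lambda}]^2\big]>0 .
$$

This is positive spontaneous magnetization on the Nishimori line. Let $\alpha_c$ be the infimum of the reliabilities at which the model is ordered.

**Corollary 9 (The Nishimori threshold).** For every such graph,

$$
\sqrt{p_c}\ \le\ \alpha_c\ \le\ \frac{2\sqrt{p_c}}{1+p_c}.
$$

In particular, $\alpha_c<1$ if and only if $p_c<1$.

Every quasi-transitive graph of superlinear growth has $p_c<1$ [5], so all of these graphs order.

Using the ferromagnet directly gives better constants. The Ising model on $\mathbb Z^2$ is magnetized when $e^{-2\beta}<\sqrt2-1$ [6]. Theorem 3 therefore gives order at every flip probability below $0.0449$. The self-avoiding-walk estimate of [7] for the associated decoding problem gives about $0.037$.

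### 4.2 Inhomogeneous block models

Join $\ell$ and $m$ with probability $a_{\ell m}$ if their signs agree and $b_{\ell m}$ otherwise, for arbitrary known arrays. Each pair is a binary-input channel, with

$$
h_{\ell m}:=1-Z_{\ell m}=1-\sqrt{a_{\ell m}b_{\ell m}}-\sqrt{(1-a_{\ell m})(1-b_{\ell m})}.
$$

Here $p^-\ge h/2$ and $p^+\le\min\{2h,1\}$. By Corollary 6 with $s=1$, some estimator has nonvanishing mean squared overlap if $X(h/2)$ stays bounded below. No estimator does if $X(\min\{2h,1\})\to0$. This covers geometric and degree-corrected two-community models with known positions or degree parameters.

### 4.3 Phases

For phase records on any finite graph, Theorem 3 gives

$$
Q(\sigma_\ell\overline{\sigma_m})\ \ge\ \langle\cos(\vartheta_\ell-\vartheta_m)\rangle_{\mathrm{XY},\,\beta=\kappa/2},
$$

where $\vartheta$ denotes the XY angles. Adding records can only increase $Q$. On $\mathbb Z^2$, the inequality therefore holds with the free-boundary infinite-volume correlation on the right. For large $\beta$ that correlation is bounded below by an inverse power of the distance [8, 9]. So planar phase synchronization at high signal strength also loses information at most polynomially fast.

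## 5 Related work

The closest results are the information-percolation bounds of Abbe and Boix-Adserà [2] and Polyanskiy and Wu [3], which extend the tree analysis of Evans, Kenyon, Peres, and Schulman [10]. Recovery guarantees are known on trees [10], on grids [11, 12], and on Euclidean random graphs [13], among other families. Easo, Severo, and Tassion [14] bound the number of minimal cutsets when all vertices percolate with uniformly positive probability. That permits a Peierls argument at small noise, but does not address weak records or individual pairs. Work on general measurement graphs [15, 16] gives conditions for exact recovery in terms of cuts and expansion.

Hązła, Samorodnitsky, and Sberlo [17] transfer *block* decoding of binary linear codes from erasures to errors. This corresponds to $K_0=\{1\}$ in Theorem 7, where their constant is better than ours. Theorem 7 also covers single bits and logical classes while the full codeword remains ambiguous. Counting arguments for quantum thresholds use locality or bounded check weight, together with growing distance [7, 18].

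Our proof borrows three familiar objects. The squared average of square-root likelihoods is Gallager's function at $\rho=1$ [19], and expanding the square is the two-replica calculation of spin-glass theory [4]. Sampling from a power of the likelihood is a known decoding rule [20]. The comparison of a ferromagnet with percolation is the standard random-cluster argument [21, 22]. To our knowledge, Theorem 3 and the resulting converse have not appeared before.

## 6 Conclusion

For sign gauges, a design that connects sources after random deletion also aligns them under noise, at a cost of at most four in signal strength. The reason is that noisy records contain a ferromagnetically perturbed copy of the true gauge. The same mechanism applies to phases and to group codes. Three questions remain: whether the factor four can be lowered to two, whether a polynomial-time decoder achieves a constant factor on every graph, and whether a similar theorem holds for nonabelian gauges.

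## Appendix A. Deferred algorithm

**Algorithm 1: Sample–Degrade–Resample.**

*Input:* the design, the channels, and the records $(Y_e)$.

1. Draw $\tau\sim\mu$, independently of the records.
2. Independently for each $e$, draw $\widetilde Y_e\sim R_{e,\tau_e}(Y_e,\cdot)$.
3. Discard $\tau$. Draw $\widehat\sigma\in K$ with density proportional to $\prod_e\sqrt{W_e(\widetilde Y_e\mid\widehat\sigma_e)}$.
4. Return $\widehat\sigma$.

For flip records, step 2 keeps $Y_e$ when $\tau_e=1$ and replaces it by a fair coin when $\tau_e=-1$. Step 3 samples the resulting spin glass at twice the Nishimori temperature.

## Appendix B. Proofs

### B.1 Proof of Lemma 2

In each case $Z(1)=1$ and $R_1$ is the identity.

*Binary input.* For $t=-1$, the function $\sqrt{W(y\mid a)W(y\mid -a)}$ does not depend on $a$. Let $R_{-1}$ ignore its input and sample from the normalization of this function.

*Outliers.* For $t\ne1$, put $\delta=\sqrt{w_0w_1}-w_0\ge0$. Then

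$$
\sqrt{W(y\mid a)W(y\mid at)}=w_0+\delta\,\mathbf 1\{y=a\}+\delta\,\mathbf 1\{y=at\}.
$$

Its total mass is $Z=rw_0+2\delta$, and $Z\le1$ by Cauchy–Schwarz. If $Z>0$, set $\rho=2\delta/(\alpha Z)$. Since

$$
1-\rho\alpha=\frac{rw_0}{Z}\ge rw_0=1-\alpha,
$$

we have $0\le\rho\le1$. Let $R_t$ return $Y$ with probability $\rho/2$, return $Yt$ with probability $\rho/2$, and return a uniform element otherwise. The output law has a uniform component of mass $rw_0/Z$ and additional atoms of mass $\delta/Z$ at $a$ and $at$. This is the required law.

*Phases.* Put $c=(1+t)/2$. Completing the square gives

$$
\sqrt{W(y\mid a)W(y\mid at)}=e^{-\kappa|1-t|^2/4}\cdot\pi^{-1}e^{-|y-\sqrt\kappa\,ca|^2}.
$$

The first factor is the stated $Z(t)$. Since $|c|\le1$, we can let $R_t$ return $cY+\sqrt{1-|c|^2}\,G'$, where $G'$ is a fresh standard complex Gaussian. ∎

### B.2 Proof of Theorem 3

For $y=(y_e)_{e\in E}$, define

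$$
\psi_\sigma(y)=\prod_e\sqrt{W_e(y_e\mid\sigma_e)},\qquad S(y)=\int_K\psi_\sigma(y)\,d\sigma .
$$

By the first part of Definition 1,

$$
\int\psi_\sigma(y)\psi_{\sigma\tau}(y)\,dy=\prod_eZ_e(\tau_e).\tag{1}
$$

In particular $\int S^2\,dy=\mathcal Z\le1$, so $S$ is finite almost everywhere.

**Law of the modified records.** Fix $\sigma$. The auxiliary configuration $\tau$ is independent of $Y$, and almost surely all $Z_e(\tau_e)$ are positive. By the second part of Definition 1, the density of $\widetilde Y$ given $\tau$ is

$$
\frac{\psi_\sigma(y)\,\psi_{\sigma\tau}(y)}{\prod_eZ_e(\tau_e)} .
$$

The denominator cancels against the density of $\mu$. By invariance of Haar measure, $\widetilde Y$ has density

$$
\frac1{\mathcal Z}\int_K\psi_\sigma(y)\psi_{\sigma\tau}(y)\,d\tau=\frac{\psi_\sigma(y)S(y)}{\mathcal Z}.\tag{2}
$$

Configurations with $\prod_eZ_e(\tau_e)=0$ may be included in this integral, because by (1) they contribute zero for almost every $y$. It follows from (2) that $0<S(\widetilde Y)<\infty$ almost surely, so step 3 is well defined.

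**Law of the output.** Given $\widetilde Y=y$, the output has density $\psi_{\sigma'}(y)/S(y)$ at $\sigma'$. Combining this with (2) and (1), its density given $\sigma$ is

$$
\int_{\{S>0\}}\frac{\psi_\sigma(y)S(y)}{\mathcal Z}\cdot\frac{\psi_{\sigma'}(y)}{S(y)}\,dy
=\frac1{\mathcal Z}\prod_eZ_e\big((\sigma'\sigma^{-1})_e\big)
$$

for almost every $\sigma'$. The restriction to $\{S>0\}$ loses nothing, by Tonelli's theorem. Hence $\widehat\sigma\sigma^{-1}\sim\mu$.

**Posterior alignment.** Now give $\sigma$ the Haar prior. By (2), its posterior density given $\widetilde Y=y$ is $\psi_\sigma(y)/S(y)$. Therefore $\sigma$ and $\widehat\sigma$ are independent and identically distributed given $\widetilde Y$, and

$$
\langle\chi\rangle_\mu=\mathbb E\big[\chi(\widehat\sigma)\overline{\chi(\sigma)}\big]=\mathbb E\,\big|\mathbb E[\chi(\sigma)\mid\widetilde Y]\big|^2 .
$$

The variable $\widetilde Y$ is generated from $Y$ and independent randomness. By conditional Jensen, the right side is at most $Q(\chi)$. ∎

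### B.3 A standard random-cluster lemma

**Lemma 10.** Let $K$ be finite and $|A_e|\le r$. Suppose that $Z_e(t)=Z_e$ for every $t\ne1$. There is a coupling of $\tau\sim\mu$ and sets $\omega\subseteq\omega'\subseteq E$ with two properties.

1. Given $(\omega,\omega')$, the configuration $\tau$ is uniform on $K_{\omega'}$.
2. The set $\omega$ is percolation with $p_e=(1-Z_e)/(1+(r-1)Z_e)$.

*Proof.* Following [21], give $(\tau,\omega')$ the weight

$$
\prod_{e\in\omega'}(1-Z_e)\mathbf 1\{\tau_e=1\}\prod_{e\notin\omega'}Z_e .
$$

Summing over $\omega'$ gives $\prod_eZ_e(\tau_e)$, so $\tau\sim\mu$. Given $\omega'$, the configuration $\tau$ is uniform on $K_{\omega'}$. The marginal weight of $\omega'$ is

$$
|K_{\omega'}|\prod_{e\in\omega'}(1-Z_e)\prod_{e\notin\omega'}Z_e .
$$

For $e\notin T\subseteq E$, the group $K_{T\cup\{e\}}$ is the kernel of a homomorphism from $K_T$ to $A_e$. Hence $|K_{T\cup\{e\}}|\ge|K_T|/r$. Conditional on the states of all other records, the probability that $e\in\omega'$ is therefore at least

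$$
\frac{1-Z_e}{1-Z_e+rZ_e}=p_e .
$$

By averaging, the same bound holds conditional on any subset of those states.

Generate $\omega'$ one record at a time, including $e$ when an independent uniform variable $U_e$ is below its conditional probability. Put $\omega=\{e:U_e<p_e\}$, which is contained in $\omega'$. Finally draw $\tau$ uniformly from $K_{\omega'}$. ∎

### B.4 Proof of Theorem 4

**Lower bounds.** Apply Lemma 10 with $r=2$, so that $p_e=p_e^-$. The mean of a character over a subgroup is one if the character is trivial there, and zero otherwise. Since $K_{\omega'}\subseteq K_\omega$,

$$
\langle\chi\rangle_\mu=\mathbb P(\chi\equiv1\text{ on }K_{\omega'})\ge\Theta_{p^-}(\chi).
$$

Lemma 2 and Theorem 3 give $\langle\chi\rangle_\mu\le Q(\chi)$.

**Upper bound.** This is the record-by-record comparison of [2, 3]. We show that $Q(\chi)$ cannot decrease when record $e$ is replaced by a channel that reveals $\sigma_e$ with probability $1-Z_e^2$ and reports an erasure otherwise.

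Condition on all other observations, and let $\pi$ be the conditional probability that $\sigma_e=1$. If $\pi\in\{0,1\}$, the record has no effect. Otherwise write the conditional mean of $\chi(\sigma)$ given $\sigma_e$ as $u+v\sigma_e$. The record depends on $\sigma$ only through $\sigma_e$, so

$$
\mathbb E[\chi(\sigma)\mid Y_e]=u+v\,\mathbb E[\sigma_e\mid Y_e].
$$

The mean of this variable does not depend on the channel. Its variance is

$$
v^2\big(4\pi(1-\pi)-\mathbb E\operatorname{Var}(\sigma_e\mid Y_e)\big).
$$

With $W_\pm=W_e(\cdot\mid\pm1)$, Cauchy–Schwarz gives

$$
\mathbb E\operatorname{Var}(\sigma_e\mid Y_e)=4\pi(1-\pi)\int\frac{W_+W_-}{\pi W_++(1-\pi)W_-}\ \ge\ 4\pi(1-\pi)Z_e^2 .
$$

The erasure channel attains the right side exactly, which proves the claim.

Replace all records in turn. The posterior is then uniform on a coset of $K_\omega$, where $\omega$ is percolation with parameters $p^+$. The squared posterior mean of $\chi$ is $\mathbf 1\{\chi\equiv1\text{ on }K_\omega\}$. ∎

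### B.5 Proof of Proposition 5

*Part 1.* On a path with $j$ edges, the edge variables are independent and uniform. The posterior mean of their product is $\pm\alpha^j$, so $Q=\alpha^{2j}=\Theta_{p^+}$.

*Part 2.* Directly from the definition of $\mu$, we have $1-\langle\chi\rangle_\mu=2Z^j/(1+Z^j)$. Let $\varepsilon_j$ be the error probability of majority vote, which is the Bayes rule. If $T$ is the posterior mean of $\chi$, then $\varepsilon_j=\frac12\mathbb E(1-|T|)$. Hence $2\varepsilon_j\le1-Q\le4\varepsilon_j$.

Cramér's theorem for the binomial distribution gives $\varepsilon_j=Z^{j+o(j)}$. The two consequences follow by letting $j\to\infty$, using $1-\Theta_p=(1-p)^j$ for the second.

*Part 3.* Under erasures, the hypotheses are distinguished exactly when the negative input is revealed. Under flips, the likelihood ratio is an average of $N$ variables. Under the first hypothesis these are independent, with mean one and variance $4\alpha^2/(1-\alpha^2)$. The $\chi^2$-divergence is therefore $O_\alpha(1/N)$, which gives the total variation bound. ∎

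### B.6 Proof of Corollary 6

Let $\overline\tau=L^{-1}\sum_\ell\widehat\sigma_\ell\sigma_\ell$. The stated weights have $M_q=n\overline\tau^2$. By Theorem 3, $\overline\tau$ is distributed as the magnetization under $\mu$. Theorem 4 gives

$$
\mathbb E\,\mathcal C\ge\mathbb EM_q=\frac n{L^2}\sum_{\ell,m}\langle\tau_\ell\tau_m\rangle_\mu\ge nX(p^-).
$$

In the other direction,

$$
\mathbb E\lambda_{\max}(\Gamma)\le\big(\mathbb E\|\Gamma\|_F^2\big)^{1/2}=\Big(\sum_{\ell,m}Q(\sigma_\ell\sigma_m)\Big)^{1/2}\le L\sqrt{X(p^+)} .
$$

For the last claim, use the coupling of Lemma 10. Given $\omega'$, the configuration $\tau$ assigns independent uniform signs to the clusters of $\omega'$. If $\omega$ has a cluster of size at least $bL$, then $\omega'$ has a cluster $D$ at least as large.

Condition on the sum $T$ of the spins outside $D$. At least one of $T+|D|$ and $T-|D|$ has absolute value at least $|D|$. So the magnetization has absolute value at least $b$ with conditional probability at least $1/2$. ∎

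### B.7 Proof of Theorem 7

The equality follows from Lemma 2 and Theorem 3. In the coupling of Lemma 10, we have $\tau\in K_{\omega'}\subseteq K_\omega$ and $1-p_e=\eta_e$. Hence $\tau\notin K_0$ implies $K_\omega\not\subseteq K_0$. ∎

### B.8 Proof of Corollary 8

Identify Pauli operators on $N$ qubits, modulo phases, with $A^N$, where $A=\mathbb Z_2^2$. Let $K_0$ be the stabilizer group, and let $K$ consist of the operators that commute with it. The syndrome of an error $\xi$ determines the coset $\xi K$.

Choose $Y$ uniformly from this coset. Then $\sigma=Y\xi^{-1}$ is uniform on $K$ and independent of $\xi$. Thus $Y$ is obtained from $\sigma$ by independent outlier channels with $r=4$, $w_0=p/3$, and $w_1=1-p$.

Apply Algorithm 1 and use $Y\widehat\sigma^{-1}$ as the correction. It differs from $\xi$ by $\sigma\widehat\sigma^{-1}$, so it succeeds when $\widehat\sigma\in\sigma K_0$. The event $K_\omega\not\subseteq K_0$ says that the erased qubits support a nontrivial logical operator. Theorem 7 gives the upper bound.

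For the lower bound, generate $\xi$ by selecting each qubit with probability $4p/3$ and applying uniform Pauli operators to the selected qubits. Reveal the selected set to the decoder. If it supports a nontrivial logical operator, the conditional logical class is uniform on at least two values. The decoder then fails with probability at least $1/2$.

Finally, $F$ is nondecreasing, and for $p\le1/30$,

$$
\frac{4Z}{1+3Z}\le4Z\le\sqrt p\left(\frac8{\sqrt3}+\frac83\sqrt p\right)\le\sqrt{30p}.
$$

This gives the statements about thresholds. ∎

### B.9 Proof of Corollary 9

Fix a finite set $\Lambda\ni o$ and reveal the signs outside it. Records with no endpoint in $\Lambda$ become irrelevant. Multiplying each boundary record by its known outer sign turns it into an absolute record. We obtain a sign model on $\{\pm1\}^\Lambda$ in which

$$
\Theta_p(\sigma_o)=\mathbb P_p(o\leftrightarrow V\setminus\Lambda).
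$$

The infimum of this quantity over $\Lambda$ is $\mathbb P_p(o\leftrightarrow\infty)$. By Theorem 4, the model is not ordered when $\alpha^2<p_c$, and it is ordered when $p^->p_c$.

Since $Z=\sqrt{1-\alpha^2}$, the map $\alpha\mapsto p^-$ is increasing on $[0,1]$, with inverse $p\mapsto2\sqrt p/(1+p)$. This proves both bounds. The upper bound is below one whenever $p_c<1$. ∎

## Appendix C. Limitations

Algorithm 1 samples from a spin glass, and we do not claim that it runs in polynomial time. The records must be conditionally independent, with known channels. Corollary 8 assumes noiseless syndrome measurement.

The proof uses commutativity. For a nonabelian gauge group, the midpoint law on an edge depends on the two endpoint gauges separately, so step 2 cannot be carried out from the record alone.

We have not determined the best constant in Theorem 4, which lies between two and four. For phases we prove only the lower bound on posterior alignment.
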